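# Sharp-Order Limits on Imitating a Densely Sampled Markov Chain by Gaussian Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curve-based sampling scheme of Yu, Wang and Shi represents a hidden Markov state sequence by the softmax of Gaussian curves. We determine how accurate any such representation can be. Take a finite-state continuous-time chain with all transition rates positive, observed on a sufficiently fine regular grid for a duration $T\ge1$. Its smallest Kullback–Leibler divergence to a curve-based law has exact order $T$, uniformly in the grid. The lower bound allows every mean, every covariance and every link defined by independent additive noise, and it holds as exponential decay of the Hellinger affinity. For two states and the logistic link, the decay holds at every sampling interval. On fine grids it also holds for the law of the states given the regression functions and the data, with $T$ replaced by the time during which the signal-to-noise ratio per unit time is bounded. The constants in the lower bounds are not explicit.

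**Keywords:** Continuous-time hidden Markov model, Curve-based sampling, Dichotomized Gaussian, Information consistency, Lower bound

## 1 Introduction

Latent Gaussian processes (GPs) are a standard way to put dependence into categorical data. Their quality is often assessed by information consistency, meaning that the Kullback–Leibler (KL) divergence per observation tends to zero (Seeger et al., 2008; Wang and Shi, 2014). Yu, Wang and Shi (2025), YWS below, bring this device into a hidden Markov model for functional data. They describe the state probabilities by the softmax of GP curves and use the curves to propose whole state sequences. Their Theorem 5 establishes information consistency when the labels are independent, with probabilities generated by a fixed function in the reproducing kernel Hilbert space. The labels in their model, however, form a Markov chain. We ask how closely Gaussian curves can follow that law when the mean, kernel and link are chosen freely.

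The closest earlier result is that of Slud (1989): thresholding a dependent stationary Gaussian sequence never gives an exactly Markov sequence. Longuet-Higgins (1962) studied short intervals between the zeros of stationary Gaussian processes. Forsström and Steif (2020) compared thresholded Gaussian vectors with divide-and-color models, and Krishnamachari and Gutierrez (2026) evaluated the departure from the Markov property for two particular kernels. For continuous states, Chan (2026) discusses the exponential decay of acceptance under Gaussian proposals. To our knowledge, no divergence bound that grows with the length and is uniform over Gaussian models has been given.

Such a bound does not follow from non-representability alone. Discrepancies on separate blocks need not add up, because long-range Gaussian components make the labels behave like a mixture, and mixtures of curve-based laws approximate every law. The best Gaussian model may also be nonstationary and nearly singular.

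This paper makes three contributions. (1) For finely sampled chains with positive rates, we prove that the optimal divergence has exact order $T$. (2) For two states and the logistic link, we prove a linear lower bound at every sampling interval. (3) On fine grids, we extend the bound to the target of the sampler of YWS, over periods of bounded signal-to-noise ratio.

Section 2 defines the model and the approximating laws. Section 3 states the results, and Section 4 is a discussion. The appendices contain the proofs.

## 2 Markov States and Curve-Based Laws

### 2.1 The Model

Let $z(t)$ be a continuous-time Markov chain on $\{1,\dots,M\}$, $M\ge2$, with any initial distribution. Throughout, its rate matrix $Q$ satisfies $q_{ab}>0$ for all $a\ne b$. Put $t_i=i\Delta$, $z_i=z(t_i)$ and $T=n\Delta$, and let $P$ be the law of $\boldsymbol z=(z_1,\dots,z_n)$.

The observations are $y_i=f_{z_i}(t_i)+\epsilon_i$, with independent $N(0,\sigma^2)$ errors. Given the functions $f_m$ and the data, the states have law

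$$\Pi(\boldsymbol z)\propto P(\boldsymbol z)\prod_{i=1}^n\exp\{-(y_i-f_{z_i}(t_i))^2/(2\sigma^2)\}.$$

This is the target in Step 3 of the Gibbs sampler of YWS.

### 2.2 Curve-Based Laws

Let $\mathcal G_n$ be the set of laws of

$$z_i=\arg\max_m\,(g_{im}+e_{im}),\qquad i=1,\dots,n,$$

with ties resolved in favour of the smallest index. Here $g\in\mathbb R^{nM}$ is Gaussian with arbitrary mean and arbitrary, possibly singular, covariance. The vectors $e_i\in\mathbb R^M$ have arbitrary laws and are independent of each other and of $g$.

Independent standard Gumbel variables $e_{im}$ give the softmax link, which is logistic when $M=2$. We denote this subclass by $\mathcal G_n^{\rm soft}$. It contains the predictive law $p_{gp}$ of YWS for every value of the hyper-parameters, and their proposal $p(\boldsymbol z\mid\hat g)$ for every $\hat g$. The class $\mathcal G_n$ also contains all multivariate probit laws and all product laws.

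Write TV for total variation distance and $\mathrm{Aff}(P,G)=\sum_{\boldsymbol z}\sqrt{P(\boldsymbol z)G(\boldsymbol z)}$ for the Hellinger affinity. Both $\mathrm{KL}(P\|G)$ and $\mathrm{KL}(G\|P)$ are at least $-2\log\mathrm{Aff}(P,G)$. Passing to marginals cannot decrease the affinity.

## 3 Theoretical Results

### 3.1 Optimal Rate of Information Consistency

**Theorem 1.** *There are $c,C,\Delta_0>0$, depending only on $Q$, such that the following hold whenever $\Delta\le\Delta_0$ and $T\ge1$.*

*(a) Every $G\in\mathcal G_n$ satisfies $\mathrm{Aff}(P,G)\le e^{-cT}$.*

*(b) Some $G\in\mathcal G_n^{\rm soft}$ satisfies $\mathrm{KL}(P\|G)\le CT$. One may take the squared exponential prior of YWS, restarted independently at integer times, with a sufficiently large amplitude depending on $n$ and $\Delta$.*

*Consequently,*
$$2c\Delta\le\inf_{G\in\mathcal G_n}\frac1n\mathrm{KL}(P\|G)\le C\Delta .$$

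The proofs of (a) and (b) are in Appendices C and D.

**Remark 1.** In this range, information consistency for the Markov law is attainable exactly when $\Delta\to0$. On the unit interval used by YWS, the optimal rate is $1/n$. For a longer recording at a fixed sampling frequency, no choice of curves is information consistent. Choosing among $J$ laws after seeing $\boldsymbol z$ helps little, since Jensen's inequality and (a) give $\mathrm E\log\{P(\boldsymbol z)/\max_{j\le J}G_j(\boldsymbol z)\}\ge2cT-2\log J$.

### 3.2 Two States and Arbitrary Sampling Intervals

For two states and the logistic link, as fitted in the numerical work of YWS, the restriction on $\Delta$ can be removed.

**Theorem 2.** *Let $M=2$ and $\Delta>0$. There are $c>0$ and $n_0$, depending only on $Q$ and $\Delta$, such that $\mathrm{Aff}(P,G)\le e^{-cn}$ for all $n\ge n_0$ and $G\in\mathcal G_n^{\rm soft}$.*

The proof is in Appendix E.

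### 3.3 Sampling the Hidden States

Fix the functions $f_m$ and a number $R>0$. Let $W$ be the number of intervals $(j-1,j]$, $1\le j\le\lfloor T\rfloor$, in which every design point satisfies

$$\max_{a,b}|f_a(t_i)-f_b(t_i)|^2\le R\sigma^2\Delta. \tag{1}$$

Thus $R$ bounds the signal-to-noise ratio per unit time. Put $a_n=\sup_{G\in\mathcal G_n}\mathrm{Aff}(\Pi,G)$. The supremum is taken after the data are observed.

**Theorem 3.** *There are $c,C,\Delta_0>0$, depending only on $Q$ and $R$, such that $\mathrm E\,a_n\le e^{-cW}$ whenever $\Delta\le\Delta_0$. If in addition $T\ge1$ and (1) holds at all design points, then $\mathrm E\,a_n\ge e^{-CT}$.*

The proof is in Appendix C.

**Corollary 1.** *Condition on the data. An independence Metropolis–Hastings sampler for $\Pi$ with proposal in $\mathcal G_n$ has stationary acceptance probability at most $a_n^2$. If a procedure returns one of $S$ candidates, each with marginal law in $\mathcal G_n$, then its output is at total variation distance at least $1-2Sa_n$ from $\Pi$.*

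*Proof.* The acceptance probability is $\sum_{z,z'}\min\{\Pi(z)G(z'),\Pi(z')G(z)\}\le\mathrm{Aff}(\Pi,G)^2$. If candidate $s$ has law $G_s$, put $B_s=\{G_s>\Pi\}$. Then $\Pi(B_s)\le a_n$ and $G_s(B_s^c)\le a_n$. So $\bigcup_sB_s$ has $\Pi$-probability at most $Sa_n$, but contains the output with probability at least $1-Sa_n$. ∎

**Remark 2.** A fixed starting value counts as one candidate. The corollary therefore covers both the independence sampler and the ensemble sampler of YWS while their curves are held fixed. Under their stationary GP prior for $f$, with $\sigma$ and $\Delta\le\Delta_0$ fixed, $\liminf W/T>0$ almost surely. Indeed, the prior is mixing, and all $f_m$ are uniformly small on a unit interval with positive probability.

### 3.4 From One Block to the Whole Sequence

The lower bounds use two propositions. The first turns a discrepancy on short blocks into an exponential bound.

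**Proposition 1.** *Let $P$ be any law of $m$ blocks $Z_1,\dots,Z_m$, each of $k$ labels. Suppose that, for each $j$, the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$ lies almost surely in a convex set $\mathcal K_j$ at total variation distance at least $\eta>0$ from $\mathcal G_k$. Choose $\alpha\in(0,1/2]$ with $2kM\alpha\log\{eM/(2\alpha)\}\le\eta^2/4$. Then*
$$\mathrm{Aff}(P,G)\le\exp(-\alpha\eta^2m/4)\qquad\text{for all }G\in\mathcal G_{mk}.$$
*The same holds with $\mathcal G^{\rm soft}$ in place of $\mathcal G$ throughout.*

Appendix A proves this by revealing the latent variables on a small fraction of the blocks. The idea is related to pinning (Montanari, 2008; Raghavendra and Tan, 2012). Convex sets of conditional laws are used in a similar way by Brandão et al. (2020). The additional ingredient here is a hyperplane count, which bounds the information in the revealed variables however ill-conditioned the covariance is.

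The second proposition supplies the discrepancy. Let $\mathcal S=\{jh:0\le j\le3,\ h=2^{-r},\ r\ge3\}$. For a word $w$ of four labels, let $N(w)$ be its number of changes and $\bar w$ the word left after consecutive repetitions are deleted.

**Proposition 2.** *Let $D_s^{ab}=-D_s^{ba}$, for $s\in\mathcal S$ and $a\ne b$, be jointly Gaussian with $\mathrm E(D_s^{ab})^2=1$. Suppose that almost surely each $s$ has a label $x_s$ with $D_s^{x_sb}>0$ for all $b\neq x_s$. Put $p_h(w)=\Pr(x_0x_hx_{2h}x_{3h}=w)$. Then there are no constants $\kappa(\bar w)\in(0,\infty)$ such that, as $h=2^{-r}\to0$,*
$$p_h(w)\sim\kappa(\bar w)\,h^{N(w)}\qquad\text{for every }w. \tag{2}$$

A Markov chain satisfies (2). In particular, it gives the words $abba$ and $abaa$ the same probability to first order. Appendix B shows that Gaussian labels satisfying the other requirements in (2) make the first word twice as likely as the second. This is a nonstationary, multi-state form of the classical observation that nearby Gaussian zeros either repel or cluster (Longuet-Higgins, 1962).

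## 4 Discussion

For a finely sampled chain, the best Gaussian curves lose a constant amount of information per unit time, and a change of kernel or link can improve only the constant. The loss comes from the approximating family: $\Pi$ is an inhomogeneous Markov chain and can be sampled exactly by forward filtering and backward sampling (Chib, 1996).

Our lower-bound constants come from compactness and may be very small, so the results do not conflict with good performance on recordings with few transitions. Theorem 3 gives no information when (1) fails in every unit interval. We also make no claim about the mixing of an algorithm that repeatedly refits its curves. Explicit constants remain open, as does coarse sampling with more than two states or with a general link.

## Appendix A Proof of Proposition 1

Assume $\mathrm{Aff}(P,G)>0$ and put $P'=\sqrt{PG}/\mathrm{Aff}(P,G)$. Then

$$D:=-2\log\mathrm{Aff}(P,G)=\mathrm{KL}(P'\|G)+\mathrm{KL}(P'\|P).$$

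Let $\mu$ be the law of the latent variables $(g,e)$ that generate $Z=(Z_1,\dots,Z_m)$ under $G$. Define $\nu$ by $d\nu/d\mu=P'(Z)/G(Z)$. Under $\nu$ the labels have law $P'$, and $\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(P'\|G)$. For a set $S$ of $s\le\alpha m$ blocks, let $U_S=(g_S,e_S)$ be their latent variables.

**Step 1: information in $U_S$.** Under $\mu$, the vector $V=(g-\mathrm E_\mu[g\mid g_S],\,e_{S^c})$ is independent of $U_S$. Hence the mutual information under $\nu$ satisfies $I_\nu(U_S;V)\le\mathrm{KL}(\nu\|\mu)$.

Given $V$, the labels are determined by at most $N=mkM^2$ affine inequalities in the $p=2kMs$ coordinates of $U_S$. Such inequalities produce at most $\sum_{i\le p}\binom Ni\le(eN/p)^p$ patterns (Sauer, 1972; Dudley, 1978), and just one if $s=0$. By the choice of $\alpha$,

$$I_\nu(Z;U_S)\le I_\nu(V;U_S)+I_\nu(Z;U_S\mid V)\le\mathrm{KL}(P'\|G)+\eta^2m/4 .$$

**Step 2: comparison with $\mathcal K_j$.** Let $\nu_j$ and $\mu_j$ be the conditional laws of $Z_j$ given $U_S$ under $\nu$ and $\mu$. Put

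$$K_j=\mathrm E_\nu\big[P(Z_j\in\cdot\mid Z_1,\dots,Z_{j-1})\,\big|\,U_S\big]\in\mathcal K_j .$$

Pinsker's inequality, the joint convexity of KL and the chain rule give

$$2\sum_j\mathrm E_\nu\mathrm{TV}(\nu_j,K_j)^2\le\mathrm E_\nu\mathrm{KL}\big(\nu(Z\in\cdot\mid U_S)\,\|\,P\big)=I_\nu(Z;U_S)+\mathrm{KL}(P'\|P)\le D+\eta^2m/4 .$$

Suppose $D\le\eta^2m/4$. Then some $j$ has $\mathrm E_\nu\mathrm{TV}(\nu_j,K_j)\le\eta/2$.

**Step 3: revealing another block.** Conditioning preserves Gaussianity, so $\mu_j\in\mathcal G_k$ for $j\notin S$, and likewise for the softmax class. For $j\in S$, the law $\mu_j$ is a point mass, which lies in the closure of either class. Therefore the index from Step 2 satisfies $\mathrm E_\nu\mathrm{TV}(\nu_j,\mu_j)\ge\eta/2$.

Write $\mathrm{KL}_S$ for the divergence between the laws of $U_S$ under $\nu$ and $\mu$. The chain rule, data processing and Pinsker's inequality give

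$$\mathrm{KL}_{S\cup\{j\}}-\mathrm{KL}_S\ge2\,\mathrm E_\nu\mathrm{TV}(\nu_j,\mu_j)^2\ge\eta^2/2 .$$

Start with $S=\emptyset$ and repeat until $|S|>\alpha m$. This yields $D\ge\mathrm{KL}(\nu\|\mu)\ge\alpha\eta^2m/2$. The same bound holds if $D>\eta^2m/4$, since $\alpha\le1/2$. ∎

## Appendix B Proof of Proposition 2

Assume (2). We pass to subsequences of $h$ without relabelling and ignore null sets. We twice use the following fact.

(F) *If two affine functions each take both signs on an open convex set, and their product is nonnegative there, then they are positive multiples of each other.*

Indeed, the second must vanish on the piece of hyperplane across which the first changes sign.

**Step 1: a common face.** For each $h$, represent the variables $D_{jh}^{ab}$, $0\le j\le3$, as affine functions of a standard normal vector in $\mathbb R^d$, $d=4M^2$. Use the same functions at $j=0$ for all $h$. The cells $A_a^j=\{D_{jh}^{ab}>0\text{ for all }b\ne a\}$ are open convex polyhedra. By (2), each $A_a:=A_a^0$ is nonempty and $A_a^j\to A_a$ in measure.

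A compact set disjoint from $\bar A_a$ is disjoint from $A_a^j$ for small $h$. To see this, note that $A_a^j$ eventually meets small neighbourhoods of the vertices of a simplex in $A_a$, so it contains a fixed ball. If it also contained points converging to a point outside $\bar A_a$, convexity would put a fixed ball outside $A_a$ into $A_a^j$, which is impossible.

The closed cells cover $\mathbb R^d$, so some $F=\bar A_a\cap\bar A_b$, $a\neq b$, has dimension $d-1$. Fix this pair and put $X=D_0^{ab}$, which vanishes on $F$ and is nonconstant. Use coordinates $(X,u)$, where $u\in\mathbb R^{d-1}$ is standard normal and independent of $X$. Regard $F$ as a set of values of $u$, with interior $F^\circ$. For small $h$ we have:

(i) If $u\in F^\circ$, only the labels $a$ and $b$ occur in a fixed neighbourhood of $(0,u)$. There $x_{jh}=a$ exactly when $D_{jh}^{ab}>0$.

(ii) If $u\notin F$, one of the labels $a,b$ does not occur in a fixed neighbourhood of $(0,u)$.

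For (i), convexity shows that $\bar A_a\cup\bar A_b$ covers a neighbourhood of $(0,u)$, so this point lies outside all other closed cells. For (ii), the point lies outside $\bar A_a$ or outside $\bar A_b$.

**Step 2: first order.** Any limit of $D_{jh}^{ab}$ is nonnegative on $A_a$, nonpositive on $A_b$ and of unit $L^2$ norm. It therefore equals $X$. After positive rescaling we may write

$$D_j:=D_{jh}^{ab}=X+V_j(u),\qquad V_0=0,\quad V_j\to0,$$

with $V_j$ affine. By (i), for $u$ in a fixed ball in $F^\circ$, we have $x_{jh}\ne x_0$ whenever $X$ lies between $0$ and $-V_j(u)$. This event has probability at least a constant times $\|V_j\|$, so (2) gives $\|V_j\|=O(h)$. Let $V_j/h\to L_j$ and put $Y_j=L_j-L_{j-1}$.

Consider an event that prescribes labels from $\{a,b\}$ at some of the four times and uses both labels. It forces the corresponding signs of the $D_j$, with $a$ positive and $b$ negative. After the substitution $X=h\xi$, these signs imply $|\xi|\le C(1+|u|)$. By (i), (ii) and dominated convergence, its probability divided by $h$ tends to

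$$\varphi_X(0)\,\mathrm E\big[1_F(u)\,\mathrm{length}\{\xi:\text{the }\xi+L_j(u)\text{ have the prescribed signs}\}\big],$$

where $\varphi_X$ is the density of $X$. Applying this to $ab$ and $ba$ at consecutive times gives

$$\varphi_X(0)\,\mathrm E[1_F(Y_j)_-]=\kappa(ab),\qquad\varphi_X(0)\,\mathrm E[1_F(Y_j)_+]=\kappa(ba),\qquad j=1,2,3. \tag{3}$$

The patterns $aba$ and $bab$ have probability $o(h)$, so $Y_jY_{j+1}\ge0$ on $F^\circ$. By (F) and (3), $Y_1=Y_2=Y_3=:Y$. Thus $L_j=jY$, and $Y$ takes both signs on $F^\circ$.

**Step 3: second order.** Put $Y_h=V_1/h$, which tends to $Y$. Write $u$ in coordinates $(Y_h,v)$, where $v\in\mathbb R^{d-2}$ is standard normal and independent of $Y_h$. These coordinate systems may be taken to converge. Then

$$D_j=X+h\beta_jY_h+R_j(v),\qquad\beta_j\to j,\qquad R_0=R_1=0,\qquad\rho:=\max_j\|R_j\|=o(h),$$

with $R_j$ affine. We have $\rho>0$ for small $h$, since otherwise $D_j$ would be monotone in $j$ and $abaa$ would be impossible. Let $R_j/\rho\to r_j$.

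Let $F_0$ be the section of $F^\circ$ by $\{Y=0\}$, regarded as a set of values of $v$. It is nonempty, open and convex, and it differs from the section of $F$ by a null set.

Substitute $X=\rho\xi$ and $Y_h=\rho\zeta/h$. For $w\in\{a,b\}^4$ with at least two changes, the prescribed signs imply $|\xi|+|\zeta|\le C(1+|v|)$. Since $\rho/h\to0$, properties (i), (ii) and dominated convergence give

$$\frac h{\rho^2}\,p_h(w)\to J(w):=\varphi_X(0)\varphi_Y(0)\,\mathrm E\big[1_{F_0}(v)\,\mathrm{Area}_w(v)\big]<\infty. \tag{4}$$

Here $\mathrm{Area}_w(v)$ is the area of the set of $(\xi,\zeta)$ on which the numbers $d_j=\xi+j\zeta+r_j(v)$ have the signs prescribed by $w$.

**Step 4: the areas.** Put $B_1=r_0-2r_1+r_2$ and $B_2=r_1-2r_2+r_3$. These affine functions of $v$ are not both identically zero. The map $(\xi,\zeta)\mapsto(d_1,d_2)$ preserves area, and

$$d_0=2d_1-d_2+B_1,\qquad d_3=2d_2-d_1+B_2. \tag{5}$$

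Taking $(d_1,d_2)$ near zero shows that, if $B_1\ne0$ or $B_2\ne0$, some word with at least two changes has positive area. Thus (2) and (4) give $\rho^2=O(h^3)$. The finiteness of $J(abaa)$ gives $h^3=O(\rho^2)$. Along a subsequence $h^3/\rho^2$ has a positive finite limit, and (2) yields

$$J(abaa)=J(aaba)=J(abba)>0,\quad J(babb)=J(bbab)>0,\quad J(abab)=J(baba)=0. \tag{6}$$

If $B_1B_2<0$, then (5) gives positive area to $abab$ or $baba$. Hence $B_1B_2\ge0$ on $F_0$. The words $abaa$, $babb$, $aaba$ and $bbab$ require, respectively, $B_1>0$, $B_1<0$, $B_2>0$ and $B_2<0$. By (6) and (F), $B_2=\lambda B_1$ for some $\lambda>0$.

Where $B_1\le0$, the words $abaa$, $aaba$ and $abba$ have zero area; for the last, use $d_0+d_3=d_1+d_2+B_1+B_2$. Where $B_1>0$, (5) gives

$$\mathrm{Area}_{abaa}=\frac{B_1^2}4,\qquad\mathrm{Area}_{aaba}=\frac{B_2^2}4,\qquad\mathrm{Area}_{abba}=\frac{B_1^2+4B_1B_2+B_2^2}{12}.$$

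The first two regions are right triangles. The third, in coordinates $(-d_1,-d_2)$, is the quadrilateral with vertices $(0,0)$, $(B_1/2,0)$, $((2B_1+B_2)/3,(B_1+2B_2)/3)$ and $(0,B_2/2)$.

The first equality in (6) forces $\lambda=1$. But then $J(abba)=2J(abaa)$, contradicting (6). ∎

## Appendix C Proof of Theorem 1(a) and Theorem 3

Consider a grid of spacing $\Delta$ in $(0,1]$, with any offset, and real weights $\ell_i(m)$. Put $\Lambda_m(t)=\sum_{0<t_i\le t}\ell_i(m)$. Call the weights *$\Gamma$-regular* if

$$|\Lambda_m(t)-\Lambda_m(s)|\le\Gamma(|t-s|+\Delta)^{1/4}\qquad\text{for all }m\text{ and }s,t\in[0,1].$$

Let $\mu_{ab}^\Lambda$ be the law of the chain on $[0,1]$, conditioned on $z(0)=a$ and $z(1)=b$, reweighted by $\exp\sum_i\ell_i(z(t_i))$ and normalized.

**Lemma 1.** *Given $Q$ and $\Gamma$, there are $k$, $\eta>0$ and $\Delta_0\in(0,1]$ with the following property. If $\Delta\le\Delta_0$ and the weights are $\Gamma$-regular, there are $k$ grid points in $(0,1)$ on which every mixture of the laws $\mu_{ab}^\Lambda$ has marginal at total variation distance at least $\eta$ from $\mathcal G_k$.*

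*Proof.* Suppose not, and enumerate $\frac12+\mathcal S$ as $s_1,s_2,\dots$. For each $r$, there are a spacing $\Delta_r\le1/r$, regular weights $\Lambda^r$ and a mixture $\mu_r$ with the following property. The first two grid points after each of $s_1,\dots,s_r$ are $2r$ distinct points of $(0,1)$, and on them $\mu_r$ is within $1/r$ of some $G_r\in\mathcal G_{2r}$.

*The limiting path law.* Along a subsequence, the mixing weights converge. By the Arzelà–Ascoli argument, $\Lambda^r$ also converges uniformly to a continuous $\Lambda$. A path with successive states $m_0,\dots,m_K$ and jump times $\tau_1<\dots<\tau_K$ almost surely has weight

$$\exp\sum_{l=0}^K\{\Lambda^r_{m_l}(\tau_{l+1})-\Lambda^r_{m_l}(\tau_l)\},\qquad\tau_0=0,\quad\tau_{K+1}=1. \tag{7}$$

This lies between $e^{-2\Gamma(K+1)}$ and $e^{2\Gamma(K+1)}$, and $K$ has all exponential moments. Hence $\mu_r$ converges in total variation to a mixture $\mu$ defined by (7) with $\Lambda$ in place of $\Lambda^r$. The law $\mu$ has no fixed jump times.

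Let $H_{s,t}(a,b)$ be the expected weight of the path on $(s,t]$, on the event $z(t)=b$, for the chain started from $z(s)=a$. These kernels are positive and satisfy $H_{s,t}H_{t,u}=H_{s,u}$. Since $\Lambda$ is uniformly continuous, $H_{s,s+h}(a,a)\to1$ and $H_{s,s+h}(a,b)\sim q_{ab}h$ for $a\ne b$, uniformly in $s$.

Under $\mu$, the probability of the word $w_0w_1w_2w_3$ at the times $\frac12+jh$ is therefore asymptotic to

$$\Big\{\sum_{a,b}\psi_{ab}H_{0,1/2}(a,w_0)H_{1/2,1}(w_3,b)\Big\}\prod_{j:\,w_{j-1}\ne w_j}(q_{w_{j-1}w_j}h),$$

where the constants $\psi_{ab}\ge0$ are not all zero. Thus $z(\frac12+\cdot)$ satisfies (2).

*Removing the noise.* Fix $l$, and let $i,i'$ be the two grid points after $s_l$. Then $G_r(z_i\ne z_{i'})\to0$. The vector $e_i$ is independent of $(g,z_{i'})$. By Fubini's theorem, there is a deterministic $e^*$ such that $x_l=\arg\max_m(g_{im}+e_m^*)$ satisfies

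$$\Pr(x_l\ne z_{i'})\le G_r(z_i\ne z_{i'}).$$

So the finite-dimensional laws of $(x_l)$ converge to those of $(z(s_l))$ under $\mu$.

For $a<b$, let $D_l^{ab}=-D_l^{ba}$ be $g_{ia}+e_a^*-g_{ib}-e_b^*$ divided by its $L^2$ norm. If that norm is zero, put $D_l^{ab}=1$. Almost surely $D_l^{x_lb}>0$ for all $b\ne x_l$.

Along a diagonal subsequence, all means and covariances of these variables converge. Each limiting Gaussian variable has second moment one and is thus almost surely nonzero. The probabilities of all finite sign patterns therefore converge. The limiting family defines labels that satisfy (2), contradicting Proposition 2. ∎

**Proof of Theorem 1(a).** Take all weights zero. Lemma 1 gives a block in each interval $(j-1,j)$, $j\le\lfloor T\rfloor$. Given the earlier blocks, the path on this interval is a mixture of the laws $\mu^0_{ab}$. Apply Proposition 1 to the marginals on these blocks, with $m=\lfloor T\rfloor\ge T/2$. ∎

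**Proof of Theorem 3.** Condition on the true states $z_i^*$, and put

$$\delta_{im}=f_m(t_i)-f_{z_i^*}(t_i),\qquad\ell_i(m)=\delta_{im}\epsilon_i/\sigma^2-\delta_{im}^2/(2\sigma^2).$$

Then $\Pi$ is the law of the chain at the design points after reweighting by $\exp\sum_i\ell_i(z(t_i))$.

On a unit interval satisfying (1), the deterministic part of $\Lambda_m(t)-\Lambda_m(s)$ has absolute value at most $R(|t-s|+\Delta)/2$. The random part of $\Lambda_m$ is a Brownian motion evaluated along a deterministic clock, whose increments are at most $R(|t-s|+\Delta)$. Brownian paths are $1/4$-Hölder on $[0,2R]$. So, for some $\Gamma=\Gamma(R,M)$, the weights on the interval are $\Gamma$-regular with probability at least $1/2$. These events are independent across the $W$ intervals.

Let $W'$ count the regular intervals among them. Under the reweighted law, given the path outside such an interval, the path inside has law $\mu_{ab}^\Lambda$. Lemma 1 and Proposition 1 give $a_n\le e^{-c'W'}$. Hence $\mathrm E\,a_n\le\{(1+e^{-c'})/2\}^W$.

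For the last assertion, take $G$ from Theorem 1(b). If (1) holds everywhere, then $I(\boldsymbol z;\boldsymbol y)\le nR\Delta/2$, and

$$\mathrm E\,\mathrm{KL}(\Pi\|G)=\mathrm{KL}(P\|G)+I(\boldsymbol z;\boldsymbol y)\le(C+R/2)T.$$

Use $\mathrm{Aff}\ge e^{-\mathrm{KL}/2}$ and Jensen's inequality. ∎

## Appendix D Proof of Theorem 1(b)

We use two standard facts for a centered Gaussian element $\xi$.

- If $\mathcal C$ is symmetric and $h$ lies in the reproducing kernel Hilbert space, then $\Pr(\xi-h\in\mathcal C)\ge e^{-\|h\|^2/2}\Pr(\xi\in\mathcal C)$ (van der Vaart and van Zanten, 2008).
- The probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967).

Use independent curves on each interval $(j-1,j]$, shifted to $(0,1]$. With independent standard normals $N_{ml}$, put

$$\xi_m(t)=\sum_{l\ge0}N_{ml}\,t^l/\sqrt{l!}\quad(m<M),\qquad\xi_M=0,\qquad g_m(t)=\sqrt\gamma\,e^{-t^2/2}\xi_m(t).$$

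For $m<M$, the curve $g_m$ has covariance $\gamma e^{-(s-t)^2/2}$. In the Hilbert space of $\xi_m$, the squared norm of $\sum c_lt^l$ is $\sum l!\,c_l^2$.

Fix a label sequence on the interval, with $K$ changes. Let $\tau_1,\dots,\tau_K$ be the midpoints of the grid gaps in which they occur. Let $\delta$ be the smallest distance between these points, with $\delta=1$ if $K\le1$. Define

$$v_m(t)=\pm\prod_{l:\ \text{change }l\text{ enters or leaves }m}(t-\tau_l).$$

Choose the sign so that $v_m$ is positive at the design points labelled $m$ and negative at the others. Put $\varepsilon=2^{-K}(K!)^{-1/2}$ and $\theta=\varepsilon(\delta/2)^K$. Then $h_m=\varepsilon(v_m-v_M)$ has norm at most 2.

Let $\mathcal C$ consist of the $\chi$ with $\chi_M=0$ such that, on $[0,1]$,

$$\|\chi_m\|_\infty\le\theta/4,\qquad\|\chi_m'\|_\infty\le\theta/4,\qquad|\chi_a(\tau_l)-\chi_b(\tau_l)|\le\theta\Delta/4,$$

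where the last condition is imposed for each change $l$, with $a,b$ its two states.

Suppose $\xi=h+\chi$ with $\chi\in\mathcal C$. At a design point $t$ labelled $a$, and for $b\ne a$,

$$\xi_a-\xi_b=\varepsilon(|v_a|+|v_b|)+\chi_a-\chi_b .$$

Let $\tau_l$ be the change point nearest to $t$. All other change points are at distance at least $\delta/2$.

- If $K=0$, or change $l$ is not between $a$ and $b$, the first term is at least $\theta$, whereas $|\chi_a-\chi_b|\le\theta/2$.
- Otherwise the first term is at least $2\theta|t-\tau_l|$, whereas $|\chi_a-\chi_b|\le\theta\Delta/4+\theta|t-\tau_l|/2\le\theta|t-\tau_l|$.

So the prescribed label is the strict maximizer at every design point.

The supremum conditions in $\mathcal C$ hold for $\xi$ if $|N_{ml}|\le c_1\theta2^l$ for all $m,l$, where $c_1$ is a small absolute constant. The product of these probabilities is at least $\exp[-C\{1+\log(1/\theta)\}^2]$. Each of the $K$ remaining slabs has probability at least $c_2\theta\Delta$, since the variance involved is at most $2e$.

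As $\gamma\to\infty$, the softmax selects a strict maximizer with probability tending to one. There are finitely many label sequences, so for large $\gamma$ the two facts above give, for all of them,

$$-\log G_j\le K\log(1/\Delta)+C\{1+K\log(4(K+1)/\delta)\}^2, \tag{8}$$

where $G_j$ is the probability of the sequence on interval $j$.

Let $\bar q=\max_a|q_{aa}|$. Given the past, a change occurs in a given gap with probability at most $\bar q\Delta$. Hence $P(\boldsymbol z)\le\prod_j(\bar q\Delta)^{K_j}$, which cancels the terms $K\log(1/\Delta)$ in (8). It also follows that $K$ has all moments bounded uniformly in $\Delta\le1$, and that $\Pr(\delta\le x)\le\bar q^{\,2}x$ for $x<1$. By the Cauchy–Schwarz inequality, the last term of (8) has bounded expectation. Summing over the $\lceil T\rceil\le2T$ intervals proves the claim. ∎

## Appendix E Proof of Theorem 2

Under a law in $\mathcal G_k^{\rm soft}$, the labels are conditionally independent with $\Pr(z_i=1\mid g)=F_i(X_i)$. Here the $X_i$ are jointly Gaussian standard normal variables, and $F_i(x)=\{1+e^{-\mu_i-b_ix}\}^{-1}$ with $b_i\ge0$.

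The closure $\mathcal F$ of these functions in $L^2(N(0,1))$ is compact. It adds only the steps $1\{x>-\mu\}$ and the constants 0 and 1. Every law in the closure of $\mathcal G_k^{\rm soft}$ has the same form with $F_i\in\mathcal F$.

For nonconstant $F\in\mathcal F$, put $m(s)=\mathrm EF(X+s)$, $c_d=m^{(d)}(0)$ and $\lambda=\log\{m/(1-m)\}$. Then $c_1>0$, and $m(0)=1/2$ exactly when $\mu=0$. Lemma 2 below shows that $\lambda''(0)\ne0$ if $\mu\ne0$, and that $\lambda'''(0)>0$ if $\mu=0$.

Let $\pi$ be the stationary probability of state 1, and put $v=\pi(1-\pi)$ and $\rho=e^{-(q_{12}+q_{21})\Delta}$. We claim that, for large $L$, the stationary law on the eight sites $\{jL,jL+1:1\le j\le4\}$ is outside the closure of $\mathcal G_8^{\rm soft}$.

Suppose it is inside. Let $F_j$ and $X_j$ belong to site $jL$, let $r_{ij}=\mathrm EX_iX_j$, and put $x_j=1\{z_{jL}=1\}-\pi$ and $\varepsilon=\rho^L$. Adjacent labels have covariance $v\rho$, so the Cauchy–Schwarz inequality gives $\mathrm{Var}\,F_j\ge v\rho^2$. Thus $F_j$ lies in a compact set $\mathcal F_0$ of nonconstant functions with mean $\pi$, independent of $L$. All remainders below are uniform over $\mathcal F_0$.

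Taylor expansion of the Gaussian density in the correlations (Price, 1958) gives, to any fixed order,

$$\mathrm E\prod_jx_j=\sum_{(n_{ij})}\ \prod_{i<j}\frac{r_{ij}^{n_{ij}}}{n_{ij}!}\ \prod_jc_{j,d_j},\qquad d_j=\sum_{i\ne j}n_{ij}. \tag{9}$$

The sum is over multigraphs with $n_{ij}$ edges between $i$ and $j$. Here $c_{j,d}$ is $c_d$ for $F_j$ when $d\ge1$, and $c_{j,0}=0$.

The covariance $\mathrm Ex_ix_j=v\varepsilon^{|i-j|}$ is a nondecreasing function of $r_{ij}$, because $F_i$ and $F_j$ are monotone. Hence

$$r_{ij}=\frac{v\varepsilon^{|i-j|}}{c_{i,1}c_{j,1}}\{1+O(\varepsilon)\}.$$

*Case $\pi\ne1/2$.* The chain has $\mathrm Ex_1x_2x_3=v(1-2\pi)\varepsilon^2$, whereas (9) gives $v^2\varepsilon^2c_{2,2}/c_{2,1}^2+O(\varepsilon^3)$. Therefore, for $F_2$,

$$\lambda''(0)=\frac{c_1^2}{v^2}\Big\{\frac{vc_2}{c_1^2}-(1-2\pi)\Big\}=O(\varepsilon).$$

This is impossible for large $L$, since $|\lambda''(0)|$ is continuous and positive on $\mathcal F_0$.

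*Case $\pi=1/2$.* Now $c_{j,d}=0$ for even $d$, and the chain has $\mathrm Ex_1x_2x_3x_4=\mathrm Ex_1x_2\,\mathrm Ex_3x_4$. In (9), the graphs without edges between $\{1,2\}$ and $\{3,4\}$ produce this product. The remaining graphs of order at most $\varepsilon^4$ have edge lists

$$(13,24),\quad(14,23),\quad(12,23,24),\quad(13,23,34),\quad(12,23,23,34).$$

With $\theta_j=vc_{j,3}/c_{j,1}^3$, their total is

$$v^2\varepsilon^4\big(2+\theta_2+\theta_3+\tfrac12\theta_2\theta_3\big)+O(\varepsilon^5)=\tfrac12v^2\varepsilon^4(2+\theta_2)(2+\theta_3)+O(\varepsilon^5).$$

This must vanish. But $\lambda'''(0)=4c_3+32c_1^3=16c_1^3(2+\theta)$, so $2+\theta$ is bounded below by a positive constant on $\mathcal F_0$. This proves the claim.

Fix such an $L$, and let $2\eta>0$ be the distance from the stationary eight-site law to $\mathcal G_8^{\rm soft}$. Place copies of this block at a fixed, sufficiently large separation from each other and from time zero. Given its predecessors, each copy then has law in the total variation ball of radius $\eta$ about the stationary law. This ball is convex, so Proposition 1 completes the proof. ∎

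**Lemma 2.** *For nonconstant $F\in\mathcal F$, we have $\lambda''(0)\ne0$ if $\mu\ne0$, and $\lambda'''(0)>0$ if $\mu=0$.*

*Proof.* For a step, $\lambda(s)=\log\Phi(\mu+s)-\log\Phi(-\mu-s)$. Both claims follow from $(\log\Phi)'''>0$ (Sampford, 1953).

For a logistic $F$ with $b>0$, put $V(u)=u^2/(2b^2)+\log\cosh(u/2)$ and $\psi(t)=\log\int e^{tu-V(u)}du$. Since $(1+e^{-u})^{-1}=e^{u/2}/\{2\cosh(u/2)\}$,

$$\lambda(s)=\psi(t+\tfrac12)-\psi(t-\tfrac12),\qquad t=(\mu+bs)/b^2 .$$

The function $\psi$ is even, so it suffices to show that $\psi'''(t)>0$ for $t>0$. We use a sign argument of the kind known from GHS inequalities (Ellis and Newman, 1978).

Let $f\propto e^{tu-V(u)}$ be the tilted density, with mean $\bar u>0$. The function $\log\{f(\bar u+s)/f(\bar u-s)\}$ vanishes at $s=0$. It is strictly convex for $s>0$, because $V''$ is strictly decreasing in $|u|$. Moreover, $\int_0^\infty s\{f(\bar u+s)-f(\bar u-s)\}\,ds=0$. So the difference in braces changes sign exactly once, from negative to positive, at some $s_0>0$. The third central moment is therefore

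$$\psi'''(t)=\int_0^\infty s(s^2-s_0^2)\{f(\bar u+s)-f(\bar u-s)\}\,ds>0 .\qquad∎$$
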